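# An Area Law for the Dual Rank in Free Material Optimization with Eigenfrequency Constraints

Claude

*Autonomous unpublished manuscript*

**Keywords.** material optimization, semidefinite programming, low-rank approximation, finite elements

**AMS subject classifications.** 74P05, 90C22, 90C26, 65N30

## Abstract

This paper asks how many vibration modes the low-rank dual of an eigenfrequency-constrained free material problem needs to reach a given accuracy. We consider a fixed Lipschitz body in $\mathbb R^d$, shape-regular meshes that resolve the prescribed frequency, and problems with a fixed margin of strict feasibility. We prove that rank $\varepsilon^{-(d-1)/2}$, up to logarithmic factors, gives the optimal value with relative error $\varepsilon$. The bound is independent of the mesh, the load, the supports and the frequency, and the admissible materials may be singular. In the plane the error at rank $L$ is $O(L^{-2}\log^3L)$. A family of problems with interior supports and growing frequency shows that the exponent 2 in this uniform bound is optimal. The upper bound follows from a general theorem that compresses any family of finite element fields while controlling the pointwise Gram matrix of their values and gradients.

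## 1 Introduction

In free material optimization (FMO), which goes back to [3], the elasticity tensor at every point of a body is a design variable. After discretization, a lower bound on the fundamental eigenfrequency becomes a matrix inequality as large as the stiffness matrix. This inequality dominates the cost of solving the problem.

Stingl, Kočvara and Leugering [17] addressed this difficulty in the dual problem. Following Burer and Monteiro [5], they wrote the multiplier of the large inequality as a sum of $L$ terms $w_\ell w_\ell^\top$. They proved that nothing is lost once $L$ reaches the multiplicity of the optimal eigenvalue, and in their computations this multiplicity never exceeded eight. They give no a priori bound for it. The method is only useful if the required rank stays small when the mesh is refined, and this is the question studied here.

General rank bounds leave the question open. For a mesh with $M$ elements, the theorem of Barvinok and Pataki [1, 14] gives rank $O(\sqrt M)$. Bounds by tree-width [9, 18] give $O(M^{(d-1)/d})$ on regular grids. Both grow under refinement. Among approximate results, random projection [16] has errors of order $L^{-1/2}$. Grothendieck-type inequalities give order $L^{-1}$, even at second-order critical points, but for special constraints on the diagonal blocks or on individual entries [11, 12]. In that setting the order $L^{-1}$ is optimal [4, 11]. These approximate results make no use of an underlying body in $\mathbb R^d$.

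Fix a Lipschitz body, a shape-regularity constant and a margin of strict feasibility, and assume that the mesh resolves the prescribed frequency. We show that the relative error of the rank-$L$ dual is at most a constant times

$$
\varepsilon_L:=\Big(\frac{\log L}{L}\Big)^{2/(d-1)}\log L. \tag{1}
$$

Thus accuracy $k^{-2}$ costs about $k^{d-1}$ modes, the number of cells in a cross-section of a grid with $k^d$ cells. For this reason we speak of an area law. No ellipticity of the optimal material and no bound on its multiplicity are assumed. For $d=2$ we prove a matching lower bound, up to the logarithms.

The main tool, Theorem 4.1, is independent of elasticity. It replaces any number of finite element fields by $L$ fields, simultaneously for all bounded first-order quadratic forms with positive semidefinite principal part. Its proof uses several known ideas: IMS localization [15], nested dissection [8], and the reuse of coordinates for disjoint supports, as in Nash's embedding construction [13]. Low-dimensional approximation by local averages is familiar from hierarchical matrices [2]. The new step is an operator-valued partition of unity, Lemma 4.3. It cuts a field in two while leaving a *moving* subspace undisturbed, so that only one cross-section has to be protected at a time. The lower bound is related in spirit to orthogonal representations of graphs [10] and to planar operators with highly degenerate ground states [7].

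Our estimates concern global optima of the low-rank problem; we do not prove that a local solver finds them. The optimal exponent for $d\ge3$ remains open.

Sections 2 and 3 introduce the model and state the two main results. Section 4 contains the compression theorem. The upper and lower bounds are proved in Sections 5 and 6. Computations on a single element are postponed to the appendix.

We write $|\cdot|$ for the Euclidean and Frobenius norms, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_*$ for the sum of the singular values. The trace inner product is $\langle\cdot,\cdot\rangle$, and $A\succcurlyeq B$ means that $A-B$ is positive semidefinite. The constant $C$ may change from line to line.

## 2 The mathematical model

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded connected Lipschitz domain. Its closure is the union of finitely many closed convex elements $T$, with disjoint interiors and diameters $h_T$. The nodes $x_i$ carry continuous basis functions $\vartheta_i$ such that $\vartheta_i(x_j)=\delta_{ij}$, $\sum_i\vartheta_i=1$, and $\vartheta_i=0$ on elements not containing $x_i$.

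We call the mesh *$\kappa$-regular* if every element has at most $\kappa$ nodes, contains a ball of radius $h_T/\kappa$, and satisfies

$$
|\vartheta_i|+h_T|\nabla\vartheta_i|\le\kappa\ \text{ on }T,\qquad
|T|\sum_{x_i\in T}y_i^2\le\kappa\int_T\Big(\sum_iy_i\vartheta_i\Big)^2\ \text{ for all real }y_i. \tag{2}
$$

This covers the usual shape-regular families of linear simplices, bilinear quadrilaterals and trilinear bricks, including locally refined ones.

Supports are described by a subspace $V_i\subset\mathbb R^d$ at each node. The admissible displacements form the space

$$
\mathcal V=\Big\{\sum_i\vartheta_iu_i\ \Big|\ u_i\in V_i\Big\}.
$$

The load $f$ is any linear functional on $\mathcal V$.

We write the strain $e(u)=\frac12(\nabla u+\nabla u^\top)$ as a vector with respect to an orthonormal basis of the symmetric matrices. A design $E$ assigns a symmetric matrix $E_T$ to each element. The FMO model of [17] admits the designs

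$$
\mathcal E=\Big\{E\ \Big|\ E_T\succcurlyeq0,\ \ \underline\rho\le\operatorname{Tr}E_T\le\overline\rho,\ \ \sum_T|T|\operatorname{Tr}E_T=\bar v\Big\}, \tag{3}
$$

where $\underline\rho=0$ is allowed. For our upper bound, $\mathcal E$ may be any compact convex set of designs with $E_T\succcurlyeq0$ and $\operatorname{Tr}E_T\le\overline\rho$, where $\overline\rho>0$. This includes, for example, variable thickness sheets.

The mass density is $\operatorname{Tr}E$. For an eigenvalue threshold $\hat\lambda$, put

$$
a_E(u)=\int_\Omega e(u)^\top E\,e(u),\qquad
b_E(u)=\int_\Omega\operatorname{Tr}(E)\,|u|^2,\qquad
z_E=a_E-\hat\lambda b_E .
$$

The problem is to minimize the compliance under the eigenfrequency constraint:

$$
c^*=\min\{c(E)\mid E\in\mathcal E,\ z_E\ge0\text{ on }\mathcal V\},\qquad
c(E)=\sup_{u\in\mathcal V}\big(2f(u)-a_E(u)\big). \tag{4}
$$

We make two assumptions.

**(A1)** The mesh is $\kappa$-regular, $\hat\lambda\ge1$, and $\hat\lambda^{1/2}h_T\le\kappa$ for all $T$.

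**(A2)** There are $\gamma\in(0,1]$ and $E^0\in\mathcal E$ such that $E^0_T\succcurlyeq\gamma\overline\rho I$ for all $T$ and $a_{E^0}\ge(1+\gamma)\hat\lambda b_{E^0}$ on $\mathcal V$.

**Remark 2.1.** The condition $\hat\lambda\ge1$ can be arranged by the choice of the unit of length. Assumption (A2) is a Slater condition on one design, which need not be close to optimal. Suppose, for example, that a homogeneous design proportional to $I$ is admissible and that its smallest eigenvalue before discretization exceeds $\hat\lambda$. Then (A2) holds with the same $\gamma$ on all conforming meshes.

## 3 The low-rank dual and its accuracy

For $w=(w_1,\dots,w_L)\in\mathcal V^L$ we write $z_E(w)=\sum_\ell z_E(w_\ell)$. Define

$$
\Phi(u,w)=2f(u)-\max_{E\in\mathcal E}\big(a_E(u)+z_E(w)\big),\qquad
c_L=\max_{u\in\mathcal V,\ w\in\mathcal V^L}\Phi(u,w). \tag{5}
$$

By (A2), the forms $a_{E^0}$ and $z_{E^0}$ are positive definite, so the maximum is attained. For the set (3), dualizing the inner maximization turns (5) into the low-rank problem (30) of [17], with the volume multiplier unrestricted in sign as in their problem (24).

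Identify each $w_\ell$ with its coefficient vector. Then $z_E(w)$ is a linear function of $W=\sum_\ell w_\ell w_\ell^\top$. The function $2f(u)-a_E(u)-z_E(w)$ is affine in $E$ and concave in $(u,W)$. Its supremum over $u$ and $W\succcurlyeq0$ equals $c(E)$ if $z_E\ge0$, and is infinite otherwise. Since $\mathcal E$ is compact and convex, the minimax theorem gives

$$
c_1\le c_2\le\dots\le c_N=c^*,\qquad N=\dim\mathcal V.
$$

The following two theorems describe how fast this sequence converges.

**Theorem 3.1.** *Assume (A1) and (A2). There is a constant $C$, depending only on $\Omega$ and $\kappa$, such that for all $L\ge2$*

$$
0\le c^*-c_L\le C\gamma^{-2}\varepsilon_L\,c^*.
$$

*Here $\varepsilon_L$ is given by (1). It equals $L^{-2}\log^3L$ for $d=2$ and $L^{-1}\log^2L$ for $d=3$.*

**Theorem 3.2.** *There are absolute constants $\kappa,\gamma,C>0$ with the following property. For every $L\ge1$ there is a problem (3), (4) on the unit square that satisfies (A1) and (A2) and has*

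$$
c^*-c_L\ge C^{-1}L^{-2}c^*>0.
$$

*The problem has $\underline\rho=1$, $\overline\rho=4$, a uniform mesh of at most $CL^2$ bilinear elements, supports at interior nodes, and $\hat\lambda$ of order $L^2$.*

## 4 The compression theorem

Throughout this section the mesh is $\kappa$-regular, and $\omega\ge1$ satisfies $\omega h_T\le\kappa$ for all $T$. We fix a number $m$ of components; in elasticity $m=d$. Constants depend only on $\Omega$, $\kappa$ and $m$.

A *field* is a matrix-valued function $w=\sum_i\vartheta_iw(x_i)$ with $m$ columns and any finite number of rows. The rows are the modes. The columns $w^1,\dots,w^m$ take values in a Euclidean space $H$. The *rank* of $w$ is the dimension of the span of the columns of all its nodal values.

Let $J(w)(x)$ be the Gram matrix of the $m(d+1)$ vectors

$$
\omega w^\alpha(x),\quad \partial_jw^\alpha(x)\qquad(1\le\alpha\le m,\ 1\le j\le d).
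$$

Its *gradient block* consists of the products of two derivatives. Put

$$
\|w\|_\omega^2=\int_\Omega\operatorname{Tr}J(w)=\int_\Omega\big(\omega^2|w|^2+|\nabla w|^2\big).
$$

Isometries of $H$ do not change $J$, so a field of rank at most $L$ can be represented with $L$ rows. Stacking the rows of two fields gives a field $w\oplus w'$ with $J(w\oplus w')=J(w)+J(w')$.

We call $v$ *subordinate* to $w$ if $\ker w(x_i)\subset\ker v(x_i)$ at every node. In that case the rows of $v$ belong to $\mathcal V$ whenever those of $w$ do. A field is *carried by* a set if it vanishes at all nodes outside that set.

**Theorem 4.1.** *For every field $w$ and every $L\ge2$ there are a subordinate field $v$ of rank at most $L$ and a matrix function $D\succcurlyeq0$, vanishing outside the gradient block, such that*

$$
\int_\Omega|J(w)-J(v)-D|\le C\varepsilon_L\|w\|_\omega^2. \tag{6}
$$

*Consequently, for every bounded symmetric matrix function $S$ with positive semidefinite gradient block,*

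$$
\int_\Omega\langle S,J(v)\rangle\le\int_\Omega\langle S,J(w)\rangle+C\varepsilon_L\|S\|_{L^\infty}\|w\|_\omega^2. \tag{7}
$$

The proof requires three lemmas. A *frame* is a Lipschitz family of linear maps $F(t):H\to K$ between Euclidean spaces such that

$$
F^\top F=I,\qquad F^\top F'=0\quad\text{a.e.}
$$

Because of the second identity, multiplication by a frame changes $J$ only to second order.

**Lemma 4.2.** *Let $t$ be one of the coordinates of $\mathbb R^d$, let $I_T$ be its range on $T$, and let $F$ be a frame. The field with nodal values $v(x_i)=F(t(x_i))\,w(x_i)$ satisfies*

$$
\int_T|J(v)-J(w)|\le C\,\frac{|T|}{h_T}\sum_{x_i\in T}\int_{I_T}|F'(t)w(x_i)|^2\,dt .
$$

*Proof.* The frame identities give

$$
F(s)^\top F(t)-I=\int_s^t\big(F(s)-F(\tau)\big)^\top F'(\tau)\,d\tau
=-\int_s^t\!\!\int_s^\tau F'(\eta)^\top F'(\tau)\,d\eta\,d\tau .
$$

Since $|I_T|\le h_T$, any two nodes $x_i,x_j$ of $T$ satisfy

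$$
|v(x_i)^\top v(x_j)-w(x_i)^\top w(x_j)|\le\frac{h_T}2\int_{I_T}\big(|F'w(x_i)|^2+|F'w(x_j)|^2\big)\,dt .
$$

On $T$, each entry of $J(v)-J(w)$ is a linear combination of the entries of these differences. By (2) and $\omega h_T\le\kappa$, the coefficients are bounded by $Ch_T^{-2}$. □

The next lemma is the central step. The subspaces in it may change arbitrarily often, and together they may span $H$.

**Lemma 4.3.** *Let $P(t)$, $0\le t\le2$, be a piecewise constant family of orthogonal projections in $H$ of rank at most $p$, and put $P^\perp=I-P$. There are an orthogonal sum $K=K_-\oplus K_0\oplus K_+$ and a frame $F(t):H\to K$ such that*

$$
\dim K_0\le12p,\qquad F(0)H\perp K_+,\qquad F(2)H\perp K_-,
$$

*and $|F'(t)y|\le2|P^\perp(t)y|$ for almost every $t$ and all $y\in H$.*

*Proof.* Let $K=H\oplus\mathrm iH$ be the complexification of $H$, regarded as a real Euclidean space.

*Step 1: an approximate quarter turn.* On $[0,1]$ solve

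$$
U'=\tfrac{\mathrm i\pi}2\,UP^\perp,\qquad U(0)=I.
$$

The matrices $U(t)$ are unitary. Let $F(t)$ be the restriction of $U(t)$ to $H$. For $y,y'\in H$ we have

$$
Fy\cdot F'y'=\tfrac\pi2\operatorname{Re}\big(\mathrm i\,y^\top P^\perp y'\big)=0,\qquad |F'y|=\tfrac\pi2|P^\perp y|.
$$

Hence $F$ is a frame on $[0,1]$ with the required bound.

The unitary matrix $\widetilde U=e^{-\mathrm i\pi t/2}U$ satisfies $\widetilde U'=-\frac{\mathrm i\pi}2\widetilde UP$. Integration gives $\|U(1)-\mathrm iI\|_*\le\pi p/2$, and taking entrywise real parts gives $\|\operatorname{Re}U(1)\|_*\le\pi p/2$. Thus at most $10p$ singular values of $\operatorname{Re}U(1)$ exceed $1/6$.

Let $H_1\subset H$ be spanned by the left singular vectors of the remaining singular values, and let $\Pi$ be the orthogonal projection of $K$ onto $H_1$. Then $H_1$ has codimension at most $10p$ in $H$, and $B_1=\Pi F(1)$ satisfies $\|B_1\|\le1/6$.

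*Step 2: removal of the remainder.* For $1\le t\le2$ put $\Sigma(t)=\int_1^tP^\perp$. The matrix $I-\Sigma(2)$ is positive semidefinite with trace at most $p$. Hence at most $2p$ eigenvalues of $\Sigma(2)$ are smaller than $1/2$. Let $R$ be zero on their eigenspaces and equal to the inverse of $\Sigma(2)$ on the orthogonal complement. Define

$$
B(t)=B_1\big(I-R\,\Sigma(t)\big).
$$

Since $\|R\|\le2$ and $\|\Sigma(t)\|\le1$, we have

$$
B(1)=B_1,\qquad\|B(t)\|\le\tfrac12,\qquad|B'y|\le\tfrac13|P^\perp y|,\qquad\operatorname{rank}B(2)\le2p.
$$

To complete $B$ to a frame, put $\Gamma=(I-B^\top B)^{-1}B^\top B'$ and solve

$$
Z'=-Z\Gamma,\qquad Z(1)=F(1)-B_1 .
$$

The range of $Z(t)$ stays orthogonal to $H_1$. Both $Z^\top Z$ and $I-B^\top B$ solve $X'=-\Gamma^\top X-X\Gamma$, and they agree at $t=1$. They are therefore equal. It follows that $F=B+Z$ satisfies

$$
F^\top F=I,\qquad F^\top F'=B^\top B'-(I-B^\top B)\Gamma=0.
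$$

Moreover $|Z'y|\le\frac23|B'y|$, which gives the bound on $F'$.

Finally, let $K_+=\mathrm iH$, let $K_-$ be the orthogonal complement of $B(2)H$ in $H_1$, and let $K_0$ be the orthogonal complement of $K_-$ in $H$. These spaces have the stated properties. □

We combine this with the local Poincaré inequality for Lipschitz domains. For $x\in\overline\Omega$ and $\delta>0$,

$$
\int_{\Omega\cap B(x,\delta)}|y-\bar y|^2\le C\delta^2\int_{\Omega\cap B(x,C\delta)}|\nabla y|^2, \tag{8}
$$

where $\bar y$ is the mean over $\Omega\cap B(x,\delta)$. For small $\delta$ this follows by flattening the boundary, and for large $\delta$ from the Poincaré inequality on $\Omega$. Applied entrywise, it holds for fields with the same constant.

We also need the following fact:

$$
\text{a ball of radius }\delta\text{ meets at most }C\text{ elements with }h_T\ge\delta. \tag{9}
$$

Indeed, contract each such element by the factor $\delta/h_T$ about one of its points in the ball. This produces disjoint open balls of radius $\delta/\kappa$ inside the doubled ball.

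**Lemma 4.4.** *Let $w$ be carried by a closed axis-parallel cube $Q$ of side $2r$. Let $t$ be a coordinate, $[\tau,\tau+r/2]$ an interval in its range on $Q$, and $k\ge2$ an integer. There are fields $w_-,w_0,w_+$, subordinate to $w$, such that*

* *$w_-$ is carried by $\{t\le\tau+r/2\}$ and $w_+$ by $\{t\ge\tau\}$;*
* *$w_0$ has rank at most $Ck^{d-1}$;*
* *$\int_\Omega|J(w_-\oplus w_0\oplus w_+)-J(w)|\le Ck^{-2}\int_\Omega|\nabla w|^2$.*

*Proof.* Divide the interval into $k$ intervals $I_\nu$ of length $\delta=r/(2k)$. Let $2Q$ be the concentric cube of side $4r$, and divide each layer $2Q\cap\{t\in I_\nu\}$ into $(8k)^{d-1}$ cubes $q$ of side $\delta$. Discard those that miss $\overline\Omega$. For each of the others choose a ball $B_q$ of radius $(1+\sqrt d)\delta$ centred in $q\cap\overline\Omega$. Let $\bar w_q$ be the mean of $w$ on $\Omega\cap B_q$.

Let $P_\nu$ be the orthogonal projection onto the span of the columns of the following matrices:

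1. the means $\bar w_q$, for $q$ in layer $\nu$;
2. the nodal values on elements with $h_T>\delta$ that meet layer $\nu$;
3. the nodal values on elements with $h_T>r$ that meet $Q$.

By (9), $P_\nu$ has rank at most $Ck^{d-1}$. Apply Lemma 4.3, rescale $[0,2]$ to $[\tau,\tau+r/2]$, and extend the frame by constants. On $I_\nu$ we then have $|F'y|\le8r^{-1}|P_\nu^\perp y|$. Form $v$ as in Lemma 4.2 and let $w_-,w_0,w_+$ be its components in $K_-,K_0,K_+$. These fields are subordinate to $w$, and the first two assertions hold.

By Lemma 4.2 and $|I_T\cap I_\nu|\le h_T$, the error is at most

$$
Cr^{-2}\sum_\nu\ \sum_{T:\,I_T\cap I_\nu\neq\emptyset}|T|\sum_{x_i\in T}|P_\nu^\perp w(x_i)|^2 .
$$

Consider a pair $(\nu,T)$ that contributes to this sum. The element meets $Q$, so $h_T\le r$ by item 3. Hence $T\subset2Q$, and $T$ meets a cube $q$ of layer $\nu$. Item 2 now gives $h_T\le\delta$, so $T\subset B_q$. Item 1 and (2) yield

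$$
|T|\sum_{x_i\in T}|P_\nu^\perp w(x_i)|^2\le|T|\sum_{x_i\in T}|w(x_i)-\bar w_q|^2\le\kappa\int_T|w-\bar w_q|^2 .
$$

The error is therefore at most $Cr^{-2}\sum_q\int_{\Omega\cap B_q}|w-\bar w_q|^2$. Apply (8). The enlarged balls have bounded overlap, so the result is at most $Cr^{-2}\delta^2\int_\Omega|\nabla w|^2$. □

*Proof of Theorem 4.1.* Fix an integer $k\ge2$ and put

$$
r_j=2^{-j}k/\omega,\qquad Q_{j,z}=r_jz+[-r_j,r_j]^d\quad(z\in\mathbb Z^d),\qquad j_*=\lceil3\log_2k\rceil .
$$

We maintain a finite collection of fields subordinate to $w$. Some are *active* and will be cut further. The others are *stored*.

*Step 1: initial localization.* Let $\chi(t)=\cos(\pi t/2)$ for $|t|\le1$, and $\chi(t)=0$ otherwise. Since $\sum_{z\in\mathbb Z}\chi(t-z)^2=1$, the formula

$$
F(t)y=\big(\chi(t/r_0-z)\,y\big)_z
$$

defines a frame with $|F'y|\le Cr_0^{-1}|y|$. Only finitely many $z$ are needed on $\overline\Omega$. Apply Lemma 4.2 successively in the $d$ coordinates. We obtain active fields carried by the cubes $Q_{0,z}$. By (2), the sum of their matrices $J$ differs from $J(w)$ in $L^1$ by at most

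$$
Cr_0^{-2}\int_\Omega|w|^2\le Ck^{-2}\|w\|_\omega^2 .
$$

*Step 2: dissection.* Suppose that $j<j_*$ and that each cube $Q_{j,z}$ carries one active field. Measure coordinates from the centre of this cube and write $r=r_j$. Cut the field across $[-r/2,0]$ in the first coordinate, using Lemma 4.4. Then cut the resulting $w_+$ across $[0,r/2]$. Store the two low-rank fields. In this coordinate, the other three fields are carried by

$$
[-r,0],\qquad[-r/2,r/2],\qquad[0,r].
$$

Treat them in the same way in the second coordinate, and continue through all coordinates.

After $2d$ rounds of cuts, every active field is carried by a cube of level $j+1$. Stack the active fields belonging to the same cube of that level. Also stack the $3^d-1$ stored fields produced in $Q_{j,z}$. This gives one stored field of rank at most $Ck^{d-1}$, carried by $Q_{j,z}$.

Let $\mathcal J$ be the sum of the matrices $J$ of all active and stored fields. A round changes $\mathcal J$ in $L^1$ by at most $Ck^{-2}\int_\Omega\operatorname{Tr}\mathcal J$. There are $2dj_*$ rounds, and $(1+Ck^{-2})^{2dj_*}$ is bounded independently of $k$. Hence at level $j_*$

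$$
\int_\Omega\operatorname{Tr}\mathcal J\le C\|w\|_\omega^2,\qquad
\int_\Omega|\mathcal J-J(w)|\le Ck^{-2}\log k\,\|w\|_\omega^2. \tag{10}
$$

*Step 3: the last level.* Now $r=r_{j_*}\le k^{-2}/\omega$. Consider the active field of a cube $Q$. Project it onto the span of the columns of its nodal values on elements with $h_T>r$. By (9) this part has rank at most $C$, and we store it.

The orthogonal remainder $y$ vanishes on all elements with $h_T>r$, and hence outside $2Q$. The Sobolev embedding $W^{1,p}(\Omega)\subset L^2(\Omega)$ with $p=2d/(d+2)$, followed by Hölder's inequality, gives

$$
\omega\|y\|_{L^2}\le C\omega r\|y\|_{H^1}\le Ck^{-2}\|y\|_\omega .
$$

Thus the entries of $J(y)$ outside the gradient block have $L^1$ norm at most $Ck^{-2}\|y\|_\omega^2$. Let $D$ be the sum of the gradient blocks of all these $J(y)$, and discard the remainders. By (10), the matrices $J$ of the stored fields add up to $J(w)-D$, with $L^1$ error at most $Ck^{-2}\log k\,\|w\|_\omega^2$.

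*Step 4: reuse of rows.* Say that two cubes of level $j$ conflict if some element has a node in each. Every cube has at most $C$ conflicts. Indeed, elements with $h_T\le r_j$ only reach nearby cubes. By (9), at most $C$ larger elements meet the cube, and each of their nodes lies in at most $3^d$ cubes.

Colour the cubes of each level with $C$ colours, so that conflicting cubes have different colours. Represent all stored fields of one level and one colour with the same number of rows, at most $Ck^{d-1}$, and *add* them. On each element at most one summand is nonzero. Hence $J$ of the sum is the sum of the matrices $J$.

Stacking over all colours and levels gives a subordinate field $v$ of rank at most $C_1k^{d-1}\log k$. Choose the largest $k\ge2$ for which this number is at most $L$. Then $k^{-2}\log k\le C\varepsilon_L$, which proves (6). If no such $k$ exists, then $L$ is bounded and we take $v=0$, $D=0$. Finally, (7) follows from $\langle S,D\rangle\ge0$. □

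## 5 The upper bound

*Proof of Theorem 3.1.* Let $(u,w)$ attain $c_N=c^*$, and put

$$
\Theta=\max_{E\in\mathcal E}\big(a_E(u)+z_E(w)\big).
$$

The function $\Phi(tu,tw)=2tf(u)-t^2\Theta$ is maximal at $t=1$. Hence $\Theta=f(u)=c^*$, and in particular $z_{E^0}(w)\le c^*$.

Regard $w$ as a field with $m=d$, and take $\omega=\hat\lambda^{1/2}$. Assumption (A2) implies $z_{E^0}\ge\frac\gamma3(a_{E^0}+\hat\lambda b_{E^0})$ on $\mathcal V$. Korn's second inequality [6] states that

$$
\int_\Omega|\nabla y|^2\le C\int_\Omega\big(|e(y)|^2+|y|^2\big)\qquad\text{for all }y\in H^1(\Omega)^d,
$$

with no boundary conditions. Since $\hat\lambda\ge1$, we obtain

$$
c^*\ge z_{E^0}(w)\ge C^{-1}\gamma^2\,\overline\rho\,\|w\|_\omega^2. \tag{11}
$$

Let $v$ be the field given by Theorem 4.1. It is subordinate to $w$, so $v\in\mathcal V^L$. For every $E\in\mathcal E$ we can write $z_E(\cdot)=\int_\Omega\langle S_E,J(\cdot)\rangle$, where $\|S_E\|_{L^\infty}\le\overline\rho$ and the gradient block of $S_E$ is positive semidefinite. By (7) and (11),

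$$
z_E(v)\le z_E(w)+C\gamma^{-2}\varepsilon_Lc^*\qquad\text{for all }E\in\mathcal E.
$$

Therefore $c_L\ge\Phi(u,v)\ge c^*-C\gamma^{-2}\varepsilon_Lc^*$. □

The estimate also controls the displacement and the modes of a low-rank solution.

**Corollary 5.1.** *Assume (A1) and (A2). Let $(u,w)$ attain $c_L$, where $L\ge2$, and let $E^*$ be any optimal design, with equilibrium displacement $u^*$. Then*

$$
a_{E^*}(u-u^*)+\sum_{\ell=1}^Lz_{E^*}(w_\ell)\le C\gamma^{-2}\varepsilon_Lc^*,
$$

*and every term on the left is nonnegative.*

*Proof.* Inserting $E^*$ in (5) gives $c_L\le c^*-a_{E^*}(u-u^*)-z_{E^*}(w)$. Now apply Theorem 3.1. The terms are nonnegative because $E^*$ is feasible. □

## 6 The lower bound

In this section $d=2$ and all constants are absolute. We build an array of rows and columns, each of which transmits a vector of mode amplitudes. Optimality requires the vectors to be orthogonal where they cross off the diagonal, and to be correlated on the diagonal. With too few modes they must vary along the rows and columns, at a definite cost.

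The first lemma describes one element of side 1. Put $\lambda=18/7$ and $\sigma=25/84$, and define

$$
G_T(w)=\sum_\ell\int_Te(w_\ell)e(w_\ell)^\top,\qquad
s_T(u,w)=\lambda_{\max}\big(G_T(u)+G_T(w)\big)-\lambda\int_T|w|^2 .
$$

Choose a diagonal of $T$ and clamp the other two corners. Call the direction of this diagonal *longitudinal* and the perpendicular direction *transversal*. At one end of the diagonal, let $w$ have longitudinal component $a\in H$ and transversal component $b\in H$. At the other end, let these components be $0$ and $c\in H$. We denote the resulting value of $s_T(0,w)$ by $s(a,b,c)$.

The *bar material* is the tensor of trace one whose energy is the square of the longitudinal normal strain. Let $s^\circ(a,b,c)$ be the contribution of $T$ to $z_E(w)$ for this material and the threshold $\lambda$.

**Lemma 6.1.**

a) *The function $s$ is even in $a$. Moreover $s(a,0,0)=\sigma|a|^2$ and $s(0,0,c)=\frac1{168}|c|^2$. In these two cases $\lambda_{\max}(G_T)$ equals $\frac7{12}|a|^2$ and $\frac7{24}|c|^2$, respectively.*

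b) *We have*

$$
s\ge s^\circ=\sigma\big(|a|^2-|b|^2\big)+\tfrac1{84}|b-6c|^2-\tfrac57|c|^2 .
$$

*If $|a|,|b|,|c|\le R$, then $\big(a\cdot(7b-5c)\big)^2\le CR^2(s-s^\circ)$. If $c,c'$ are orthonormal, then $s(6c',6c,c)=-\frac57$.*

c) *The minimum $\mu$ of $s(b,b,c)$ over $|c|=1$ and all spaces $H$ is attained when $\dim H=2$, and $-\frac57\le\mu<-0.38$. If $c\ne0$ and $s(b,b,c)\le-\frac38|c|^2$, then $b\neq0$ and the angle between $b$ and $c$ is less than $30^\circ$.*

The proof is a direct computation and is given in Appendix A. The second lemma shows that slowly varying vectors give a matrix of nearly low rank.

**Lemma 6.2.** *Let $\xi_{ij},\zeta_{ij}\in\mathbb R^L$, $1\le i,j\le n$, satisfy*

$$
\sum\big(|\xi_{ij}|^2+|\zeta_{ij}|^2\big)\le8n^2,\qquad
\sum|\xi_{i+1,j}-\xi_{ij}|^2+\sum|\zeta_{i,j+1}-\zeta_{ij}|^2\le\eta\le1 .
$$

*Put $Y_{ij}=\xi_{ij}\cdot\zeta_{ij}$. There is a matrix $Y^0$ of rank at most $L$ with $\|Y^0\|_*\le4n$ and $\|Y-Y^0\|_*\le Cn\sqrt\eta$.*

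*Proof.* Let $\phi_0=1$ and $\phi_k(i)=\sqrt2\cos\big(k\pi(i-\frac12)/n\big)$ for $1\le k<n$. These are orthogonal eigenvectors of the Laplacian of the path, with squared norm $n$ and eigenvalues $4\sin^2(k\pi/2n)\ge4k^2/n^2$. Expand

$$
\xi_{ij}=\sum_k\phi_k(i)\xi_j^k,\qquad\zeta_{ij}=\sum_l\phi_l(j)\zeta_i^l,
$$

and put $\alpha_k^2=\sum_j|\xi_j^k|^2$ and $\beta_l^2=\sum_i|\zeta_i^l|^2$. The hypotheses give

$$
\alpha_0^2+\beta_0^2\le8n,\qquad\sum_kk^2(\alpha_k^2+\beta_k^2)\le n\eta/4 .
$$

By the Cauchy–Schwarz inequality, $\sum_{k\ge1}(\alpha_k+\beta_k)\le C\sqrt{n\eta}$.

Now $Y$ is the sum over $k,l$ of the matrices with entries $(\phi_k(i)\zeta_i^l)\cdot(\phi_l(j)\xi_j^k)$. Each is a product of two matrices with Frobenius norms at most $\sqrt2\beta_l$ and $\sqrt2\alpha_k$. Its nuclear norm is therefore at most $2\alpha_k\beta_l$. The term with $k=l=0$ has rank at most $L$ and nuclear norm at most $\alpha_0\beta_0\le4n$. Take it as $Y^0$ and sum the bounds for the other terms. □

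*Proof of Theorem 3.2.* Put $n=2L$. We use squares of side $h$, where $1/h$ is a sufficiently large fixed multiple of $n$, and set $\hat\lambda=\lambda h^{-2}$. Then (A1) holds. Rescaling the elements to side 1 leaves $a_E$ unchanged and replaces $\hat\lambda$ by $\lambda$. Maximizing first over tensors of given trace, we obtain

$$
\Phi(u,w)=2f(u)-\max_\rho\sum_T\rho_T\,s_T(u,w). \tag{12}
$$

Here $1\le\rho_T\le4$, and $\sum_T\rho_T$ has a prescribed value, which we fix in Step 2.

*Step 1: supports and load.* For a fixed node $x_0$, consider the lattice of nodes

$$
[k,l]=x_0+k(1,1)+l(1,-1).
$$

Its unit directions are $\tau_1=(1,1)/\sqrt2$ and $\tau_2=(1,-1)/\sqrt2$. Exactly one diagonal of each element is an edge of this lattice, and we use that diagonal in Lemma 6.1. All nodes are clamped except the following.

* The *junctions* $(i,j)$ are the nodes $[2i,2j]$ with $0\le i,j\le n+1$. The junctions $(i,i)$ with $1\le i\le n$ are *guided*: they move only along $\tau_1+\tau_2$. The other junctions are free.
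* The *ports* are the lattice neighbours of the junctions. The ports $[2i\pm1,2j]$ form row $j$ and move only along $\tau_2$. The ports $[2i,2j\pm1]$ form column $i$ and move only along $\tau_1$. We write $c_q\in H$ for the component of $w$ at a port $q$.
* For each port $q$ we choose a lattice node $q'$, called a *load node*. It moves only along $\tau_1$ and shares no element with another movable node.

There are $P=2(n+2)(n+3)$ ports, and the whole arrangement fits in the interior of a square of side $Cn$. Writing $u_{q'}$ for the displacement of a load node along $\tau_1$, we set

$$
f(u)=\tfrac{35}{12}\sum_qu_{q'} .
$$

A port moves longitudinally in two of its four elements, which we call its *stiffeners*. It is their only movable node. Each of its other two elements either contains a junction or is an *end element*, in which the port is the only movable node.

*Step 2: a density.* Put $\mu_T=-5/7$ on the elements at free junctions, $\mu_T=\mu$ on those at guided junctions, and $\mu_T=1/168$ on end elements. For each junction define

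$$
X_{ij}=\sum_T\big(s_T(0,w)-\mu_T|c_{q(T)}|^2\big),
$$

where the sum runs over its four elements and $q(T)$ is the port of $T$.

At a guided junction $a=\pm b$ in each element, so every summand is nonnegative. At a free junction, the two components of $w$ exchange the roles of $a$ and $b$ between row elements and column elements. The terms $\sigma(|a|^2-|b|^2)$ therefore cancel, and

$$
X_{ij}=\sum_T\Big(\tfrac1{84}|b-6c|^2+(s-s^\circ)\Big)\ge0. \tag{13}
$$

Let $T,T'$ be the two elements of a port $q$ that are not stiffeners, and put

$$
\rho_q=-\frac{\mu_T+\mu_{T'}}{2\sigma}.
$$

Every port is adjacent to a free junction, so $1.19\le\rho_q\le2.4$. Define $\rho^*_T=\rho_q$ on the stiffeners of $q$. Define $\rho^*_T=3$ on the two elements in which a load node moves longitudinally, and $\rho^*_T=1$ on all remaining elements. We prescribe the volume $\sum_T\rho_T=\sum_T\rho^*_T$.

By the choice of $\rho_q$, the sum of $\rho^*_Ts_T(0,w)$ over the elements containing a port equals $\sum X_{ij}$. On these elements $s_T(u,w)\ge s_T(0,w)$. On the four elements of a load node $s_T(u,w)\ge s_T(u,0)$, and the sum of $\rho^*_Ts_T(u,0)$ over them is $\frac{49}{12}u_{q'}^2$.

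For each $q$ we may also add $\pm\frac16$ to $\rho^*$ on its stiffeners and subtract the same amount on the longitudinal elements of $q'$. The density remains admissible. Choosing the signs suitably in (12), we find

$$
\Phi(u,w)\le\tfrac{25}{12}P-\sum_{i,j}X_{ij}
-\sum_q\Big(\tfrac{49}{12}\big(u_{q'}-\tfrac57\big)^2+\tfrac13\big|\sigma|c_q|^2-\tfrac7{12}u_{q'}^2\big|\Big). \tag{14}
$$

*Step 3: the optimal value.* Choose unit vectors $y_j$ and $y_i'$, $0\le i,j\le n+1$, such that $y_i=y_i'$ for $1\le i\le n$ and all other pairs are orthogonal. Assign $y_j$ to the ports of row $j$ and $y_i'$ to those of column $i$. Give a free junction $(i,j)$ the components $6y_i'$ along $\tau_1$ and $6y_j$ along $\tau_2$. At a guided junction, let both components equal a minimizer $b$ from Lemma 6.1 c) for $c=y_i$. Put $w=0$ at the load nodes. Let $u=5/7$ at the load nodes and $u=0$ elsewhere.

By Lemma 6.1, all $X_{ij}$ vanish. Moreover $s_T(u,w)\le\sigma$ on every element, with equality wherever $\rho^*_T>1$. Thus $\rho^*$ attains the maximum in (12), and $\Phi(u,w)=\frac{25}{12}P$. Together with (14), this gives

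$$
c^*=\tfrac{25}{12}P\le CL^2. \tag{15}
$$

*Step 4: strict feasibility.* Let $E'$ use a multiple of the bar material in every element. Its traces are those of $\rho^*$, except that the values $\rho_q$ and $3$ are exchanged for each $q$. Then $E'\in\mathcal E$.

We evaluate $z_{E'}$ by the formula for $s^\circ$. After the cancellation used in (13), each junction element contributes $\frac1{84}|b-6c|^2-\frac57|c|^2$. An end element contributes $-\frac27|c|^2$. The stiffeners of a port contribute $6\sigma|c|^2$, and $6\sigma=\frac{25}{14}>\frac{10}7$. The square of the displacement of a load node has coefficient $2\rho_q\sigma-\frac47\ge\frac1{42}$. Consequently,

$$
z_{E'}(y)\ge C^{-1}\sum_i|y(x_i)|^2\qquad(y\in\mathcal V).
$$

For all $E\in\mathcal E$, both $a_E(y)$ and $b_E(y)$ are at most $C\sum_i|y(x_i)|^2$. Hence the design

$$
E^0_T=(1-\theta)E_T'+\tfrac\theta3\operatorname{Tr}(E_T')\,I
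$$

satisfies (A2) for sufficiently small absolute constants $\theta$ and $\gamma$.

*Step 5: the loss at rank $L$.* Let $(u,w)$ attain $c_L$, and put $\Delta=c^*-c_L$. By (15), it suffices to bound $\Delta$ below by a positive absolute constant. We may therefore assume that $\Delta$ is small. Then (14) gives $\frac12\le|c_q|\le2$ for all ports, and $\sum X_{ij}\le\Delta$.

Consider a free junction. By (13), $|b-6c|^2\le84X_{ij}$ in each of its elements. Thus the junction values are bounded, and opposite ports differ by at most $C\sqrt{X_{ij}}$. Let $c$ and $c'$ be the values at a row port and a column port of this junction. In the element of the row port,

$$
a\cdot(7b-5c)=\pm222\,c\cdot c'+O\big(\sqrt{X_{ij}}\big).
$$

Lemma 6.1 b) and (13) now give $(c\cdot c')^2\le CX_{ij}$.

At a guided junction, each element satisfies

$$
s(b,b,c)\le(\mu+4\Delta)|c|^2\le-\tfrac38|c|^2 .
$$

By Lemma 6.1 c), the values at any two of its ports enclose an angle of less than $60^\circ$. Their inner product is therefore at least $1/8$.

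For $1\le i\le j\le n$, let $\xi_{ij}$ and $\zeta_{ij}$ be the values at the ports $[2i-1,2j]$ and $[2i,2j+1]$. For $i>j$, put $\xi_{ij}=\xi_{jj}$ and $\zeta_{ij}=\zeta_{ii}$. All nonzero differences in Lemma 6.2 are then taken across free junctions, so the lemma applies with $\eta=C\Delta$. In addition,

$$
Y_{ii}\ge\tfrac18,\qquad\sum_{i<j}Y_{ij}^2\le C\Delta .
$$

Let $Y'$ be obtained from $Y$ by setting the entries with $i<j$ to zero. Since $\|Y-Y'\|_*\le C\sqrt{n\Delta}$, we have

$$
\|Y'-Y^0\|_*\le Cn\sqrt\Delta,\qquad\|Y'\|_*\le Cn .
$$

The $L$ largest singular values of $Y'$ thus have sum at most $CL$. As $Y^0$ has rank at most $L$, the other $L$ singular values have sum at most $CL\sqrt\Delta$. Since $Y'$ is triangular, the arithmetic–geometric mean inequality yields

$$
8^{-2L}\le\det Y'\le\big(C\sqrt\Delta\big)^L .
$$

Hence $\Delta\ge C^{-1}$, as required. □

For the compression theorem itself, the exponent is optimal even at a fixed frequency.

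**Proposition 6.3.** *Let $\Omega$ be the unit square, $m=2$ and $\omega=1$. For every $L$ there is a nonzero field $w$ on a uniform bilinear mesh such that*

$$
\int_\Omega|J(w)-J(v)-D|\ge C^{-1}L^{-2}\|w\|_\omega^2
$$

*for all subordinate fields $v$ of rank at most $L$ and all $D\succcurlyeq0$ vanishing outside the gradient block.*

*Proof.* Put $n=2L$ and $h=1/(2n)$, and label the node $(kh,lh)$ by $(k,l)$. Let $y_1,\dots,y_n$ be orthonormal. Set $w^1=hy_j$ at the nodes with $l=2j-1$, and $w^2=hy_i$ at the nodes with $k=2i-1$. All other nodal values are zero. Then $\|w\|_\omega\le C$ and $\partial_1w^1=\partial_2w^2=0$.

Suppose that the integral equals $\Delta h^2$ with $\Delta$ small. Write $h\xi_{ij}$ and $h\zeta_{ij}$ for the columns of $v$ at the node $(2i-1,2j-1)$. Since $D\succcurlyeq0$,

$$
\int_\Omega\big(|\partial_1v^1|^2+|\partial_2v^2|^2\big)\le C\Delta h^2 .
$$

This gives the second hypothesis of Lemma 6.2 with $\eta=C\Delta$.

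Put $g=v^\top v-w^\top w$. Its derivatives are sums of entries of $J(v)-J(w)$ outside the gradient block, so $\int_\Omega|\nabla g|\le C\Delta h^2$. On each element, $g$ is a polynomial of bounded degree. By subordination it vanishes at the corner with two even labels, so $\max_T|g|\le Ch^{-1}\int_T|\nabla g|$. Summation gives

$$
\sum_{i,j}\Big(|\xi_{ij}\cdot\zeta_{ij}-\delta_{ij}|+\big||\xi_{ij}|^2-1\big|+\big||\zeta_{ij}|^2-1\big|\Big)\le C\Delta n .
$$

Thus the first hypothesis of Lemma 6.2 holds as well, and $\|Y-I\|_*\le C\Delta n$. It follows that

$$
n-L\le\|I-Y^0\|_*\le Cn\sqrt\Delta,
$$

so $\Delta\ge C^{-1}$. □

**Remark 6.4.** Both lower bounds use data that depend on $L$. They show that the uniform estimates of Theorems 3.1 and 4.1 are optimal in the plane up to a factor $\log^3L$. For an individual problem the convergence can be faster, as in the examples of [17], which are solved exactly at ranks two and three.

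## A Appendix

*Proof of Lemma 6.1.* Let $x$ and $y$ be the longitudinal and transversal coordinates, measured from the centre of the element. The basis functions at the two ends of the diagonal are

$$
\vartheta_\mp=\tfrac14\mp\tfrac{x}{\sqrt2}+\tfrac12(x^2-y^2).
$$

The longitudinal and transversal components of $w$ are $a\vartheta_-$ and $b\vartheta_-+c\vartheta_+$. Hence

$$
e_{xx}=a\big(x-\tfrac1{\sqrt2}\big),\qquad e_{yy}=-(b+c)y,\qquad
\sqrt2\,e_{xy}=\tfrac1{\sqrt2}\big((b+c)x-ay\big)+\tfrac12(c-b).
$$

The integrals of $x$, $y$ and $xy$ vanish, and those of $x^2$ and $y^2$ equal $1/12$. In this strain basis, $G=G_T(w)$ has the entries

$$
G_{11}=\tfrac7{12}|a|^2,\qquad G_{22}=\tfrac1{12}|b+c|^2,\qquad
G_{33}=\tfrac1{24}\big(|a|^2+|b+c|^2\big)+\tfrac14|c-b|^2,
$$

$$
G_{12}=0,\qquad G_{13}=\frac{a\cdot(7b-5c)}{12\sqrt2},\qquad G_{23}=\frac{a\cdot(b+c)}{12\sqrt2}.
$$

Since $\int_T\vartheta_\pm^2=1/9$ and $\int_T\vartheta_-\vartheta_+=1/36$, the mass term is

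$$
\lambda\int_T|w|^2=\tfrac27\big(|a|^2+|b|^2+|c|^2\big)+\tfrac17\,b\cdot c .
$$

a) Replacing $a$ by $-a$ conjugates $G$ by $\operatorname{diag}(1,1,-1)$. In the two special cases $G$ is diagonal, and the values can be read off.

b) The formula for $s^\circ$ is obtained by subtracting the mass term from $G_{11}$. Thus $s-s^\circ=\lambda_{\max}(G)-G_{11}\ge0$. Since $\lambda_{\max}(G)I-G\succcurlyeq0$,

$$
G_{13}^2\le\big(\lambda_{\max}(G)-G_{11}\big)\big(\lambda_{\max}(G)-G_{33}\big)\le CR^2(s-s^\circ).
$$

For $(a,b)=(6c',6c)$ with $c,c'$ orthonormal, we have $G=\operatorname{diag}(21,\frac{49}{12},\frac{235}{24})$. Hence $s=s^\circ=-\frac57$.

c) The value $s(b,b,c)$ depends only on the Gram matrix of $b$ and $c$. For $|c|=1$, part b) gives $s(b,b,c)\ge\frac1{84}|b-6c|^2-\frac57$. The minimum is therefore attained in dimension two, and $\mu\ge-\frac57$.

For $a=b=\frac57c$ and $|c|=1$ we have $G_{13}=0$ and

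$$
G_{11}-G_{22}=\tfrac{31}{588},\qquad G_{11}-G_{33}=\tfrac{157}{1176},\qquad
G_{23}^2=\tfrac{25}{4802}<\tfrac{31}{588}\cdot\tfrac{157}{1176}.
$$

So $\lambda_{\max}(G)=G_{11}$, and $\mu\le s^\circ=-\frac{1571}{4116}<-0.38$.

Finally, testing $G$ with the unit vector $(2\sqrt2,0,1)/3$ gives

$$
s(b,b,c)\ge\tfrac{46}{189}|b|^2-\tfrac{283}{756}\,b\cdot c-\tfrac{383}{1512}|c|^2 .
$$

If $c\ne0$ and $s(b,b,c)\le-\frac38|c|^2$, it follows that

$$
\tfrac{283}{756}\,b\cdot c\ge\tfrac{46}{189}|b|^2+\tfrac{23}{189}|c|^2\ge\tfrac{46\sqrt2}{189}|b||c| .
$$

Thus $b\ne0$, and the cosine of the angle between $b$ and $c$ is at least $184\sqrt2/283>0.9>\cos30^\circ$. □
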